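# Tight Bounds on Reversals of Public Opinion Under a Common Pressure to Conform

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear model of Ye, Qin, Govaert, Anderson and Cao, each individual expresses a compromise between a private opinion and a perceived public opinion. The latter may be an influence-weighted average over neighbours, the global average, or a plain average over neighbours. We show that these choices differ sharply in their response to a changing pressure to conform. Let the $n$ individuals of a strongly connected network share one resilience, ranging over a fixed closed interval inside $(0,1)$. Count the moves of the final average opinion between $\epsilon$ and $1-\epsilon$, for fixed $\epsilon<1/2$. The largest possible count is $O(1)$ for influence weights, $\Theta(\sqrt{\log n})$ for the global average, and $\Theta(\sqrt n)$ for the plain neighbour average. For reversals at prescribed resilience levels and $\epsilon\to0$, we find the exact exponent of the smallest population under the global average, and its exact leading constant under unrestricted local weights. The matching examples have symmetric influence and weakly stubborn individuals, and every private and expressed opinion in them reverses. With plain neighbour averages, paths already approximate every continuous response curve on the interval.

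## 1 Introduction

Models that separate what people believe from what they say are motivated in part by sudden changes of public opinion. A small relaxation of social pressure can be followed by the collapse of a seemingly unanimous position, and the classical explanations use thresholds and multiple equilibria [1,2]. The expressed and private opinion (EPO) model of Ye, Qin, Govaert, Anderson and Cao [3] has neither: it is linear and has one equilibrium. This paper asks how abruptly, and how often, that equilibrium can be overturned as the pressure to conform changes.

The answer depends on what individuals conform to. Three choices are proposed in [3]. Remark 1 of that paper notes that almost all of its theoretical conclusions hold for each of them, and leaves open how the resulting final opinions differ. We show that, for the question above, this independence from the choice fails by a wide margin.

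### 1.1 Existing Work

*Conformity in Influence Networks.* The EPO model extends the Friedkin–Johnsen model [4]. Corollary 3 of [3] shows that raising the resilience of *one* individual changes the map from final private to final expressed opinions according to a fixed sign pattern. In a related model, Buechel, Hellmann and Klößner [5] show that an individual's influence decreases with his or her own conformity. In a binary game, Zhao and Chelnokova [6] show that making one more individual honest can worsen the worst equilibrium. We know of no earlier tight bound on the number of large reversals caused by a society-wide change in conformity.

*Markov Chains with a Parameter.* The global variant is related to PageRank, whose power series in the damping factor was studied by Boldi, Santini and Vigna [7]. Bressan and Peserico [8] showed that the top $k$ pages can take all $k!$ orders within an arbitrarily short interval of damping factors. An exchange of rank may involve a very small change of score, whereas we require large changes and determine their cost in nodes.

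Mossel and Peres [9] showed that finite automata driven by a coin of unknown bias realise exactly the rational functions over $\mathbb Q$ from $(0,1)$ to $(0,1)$. Their proof uses ratios of polynomials with nonnegative coefficients. Morina et al. [10] realise such ratios by birth–death chains, and our construction for unrestricted local weights uses the same idea. These constructions choose the transitions freely, and so do not cover symmetric influence with equal-neighbour conformity.

O'Cinneide [11] showed that the relative sensitivity of an $n$-state chain is $O(n)$. The $\Omega(1/n)$ bound below on the width of a single reversal is essentially that fact. Finally, the creation of a drift by mixing two unbiased walks is Parrondo's effect [12].

### 1.2 Contributions of This Paper

We give all individuals a common resilience, prescribe levels at which the final average opinion must be alternately below $\epsilon$ and above $1-\epsilon$, and ask for the smallest population that achieves this. For fixed levels and $\epsilon\to0$, the answers are as follows, where $\Gamma$ and $H$ are explicit functions of the levels.

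| Perceived public opinion | Smallest population |
|---|---|
| Influence-weighted neighbour average | none exists |
| Global average | $\epsilon^{-\Gamma+o(1)}$ |
| Plain neighbour average | $\Theta(H\ln(1/\epsilon))$ |
| Unrestricted local weights | $(2+o(1))H\ln(1/\epsilon)$ |

The lower bounds allow directed networks and arbitrary susceptibilities in $(0,1)$. The matching examples are trees with symmetric influence and susceptibilities close to one, in which every opinion reverses. For the plain neighbour average, the example is a path with a common susceptibility and weights bounded below by an absolute constant. The reversal counts in the abstract follow from non-asymptotic versions of these bounds.

Section 2 recalls the model and poses the problem. Section 3 states and interprets the bounds, Section 4 treats random weights, and Section 5 concludes.

## 2 The Model Under a Common Pressure to Conform

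*Notations:* The all-ones vector is $\mathbf 1$ and the identity matrix is $I$. Logarithms are natural.

*Graphs:* A row-stochastic matrix $W$ defines the neighbour sets $\mathcal N_i=\{j:w_{ij}>0\}$. As in [3], $i\in\mathcal N_i$ when $w_{ii}>0$. A *symmetric tree* (or *path*) has weights $w_{ij}=w_{ji}>0$ on the edges of a tree (or path), no other off-diagonal weights, and positive self-weights that complete each row sum to one.

Individual $i$ has a private opinion $y_i(t)$, an expressed opinion $\hat y_i(t)$, and an initial opinion $u_i=y_i(0)=\hat y_i(0)$. The dynamics of [3] are

$$y_i(t+1)=\lambda_iw_{ii}y_i(t)+\lambda_i\sum_{j\ne i}w_{ij}\hat y_j(t)+(1-\lambda_i)u_i,\tag{1}$$

$$\hat y_i(t)=\phi\,y_i(t)+(1-\phi)\sum_jm_{ij}\hat y_j(t-1).\tag{2}$$

Here $\lambda_i$ is the susceptibility of individual $i$. The resilience $\phi$ is the same for everyone, so $1-\phi$ measures the pressure to conform in the society. The row-stochastic matrix $M$ defines the perceived public opinion. We consider four classes:

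- *influence-weighted:* $M=W$;
- *global:* $M=\mathbf 1\mathbf 1^\top/n$;
- *equal-neighbour:* $m_{ij}=1/|\mathcal N_i|$ for $j\in\mathcal N_i$;
- *local:* any $M$ with $m_{ij}>0\Leftrightarrow w_{ij}>0$. This class contains the first and the third.

### 2.1 The Final Opinions

**Assumption 1.** There are $n\ge2$ individuals, the graph of $W$ is strongly connected and aperiodic, $\phi$ and all $\lambda_i$ lie in $(0,1)$, and $u\in[0,1]^n$.

This assumption is in force throughout. The private and expressed opinions then converge [3, Theorem 1 and Remark 1], and we denote their limits by $y$ and $x$. Define the row-stochastic matrix $A$ and the matrix $B=\operatorname{diag}(b_i)$ by

$$a_{ii}=0,\qquad a_{ij}=\frac{w_{ij}}{1-w_{ii}}\ \ (j\ne i),\qquad b_i=\frac{1-\lambda_i}{1-\lambda_iw_{ii}}.$$

Every $b_i\in(0,1)$ is obtained from exactly one $\lambda_i\in(0,1)$. The final opinions lie in $[0,1]$ and are the unique solution of

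$$y=(I-B)Ax+Bu,\qquad x=\phi y+(1-\phi)Mx.\tag{3}$$

With $P=\phi A+(1-\phi)M$, this gives

$$(I-P)x=\phi B(u-Ax).\tag{4}$$

The matrix $P$ is stochastic and irreducible, and $\pi$ denotes its stationary distribution.

### 2.2 Reversals

Fix a *system* $(W,M,\lambda,u)$. Its *response curve* is the final average expressed opinion $f(\phi)=\mathbf 1^\top x/n$.

Fix $\epsilon\in(0,1/2)$ and levels $0<\phi_0<\dots<\phi_N<1$, with $N\ge1$. These subscripts index levels, not individuals. The system *alternates* if

$$f(\phi_j)\le\epsilon\ \text{ for even }j,\qquad f(\phi_j)\ge1-\epsilon\ \text{ for odd }j.$$

Each of the $N$ passages is a *reversal*. Replacing $u$ by $\mathbf 1-u$ covers the case in which $f$ starts high. The system alternates *unanimously* if all $x_i$ and $y_i$ satisfy the same inequalities as $f$.

Let $n_{\rm inf},n_{\rm glo},n_{\rm eq},n_{\rm loc}$ be the smallest sizes of an alternating system in the four classes. With $\theta_j=\ln\frac{\phi_j}{1-\phi_j}$, put

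$$H=\sum_{j=1}^N\frac1{\theta_j-\theta_{j-1}},\qquad G=\sum_{j=1}^N\frac{\ln(1/(\phi_{j-1}\phi_j))}{\ln(\phi_j/\phi_{j-1})},$$

$$\Gamma=G+(N\bmod2),\qquad D_\epsilon=(1-2\epsilon)\ln\frac{1-\epsilon}{\epsilon}.$$

Note that $D_\epsilon=\ln(1/\epsilon)+o(1)$ as $\epsilon\to0$.

## 3 Analysis of the Response to Pressure

Each result is followed by its interpretation. The proofs are in the Appendix.

### 3.1 Influence-Weighted Public Opinion

**Theorem 1 (No Abrupt Reversal).** *Let $M=W$. Then $f(\phi)=\sum_{k\ge0}v_k\,\phi(1-\phi)^k$ for some constants $v_k\in[0,1]$. Moreover, $n_{\rm inf}=\infty$ unless*

$$\frac{\ln(1-\phi_j)}{\ln(1-\phi_{j-1})}\ \ge\ \frac{\ln\epsilon}{\ln(1-\epsilon)}\qquad\text{for all }j=1,\dots,N.\tag{5}$$

When people conform to others in the same proportions in which they are persuaded by them, public opinion responds gradually. No population size or network structure changes this.

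### 3.2 Global Public Opinion

**Theorem 2 (Exponential Cost).** *Every alternating system with global public opinion satisfies*

$$2e\,n\left(1+\frac{2\ln\big(n/(1-\sqrt{\phi_N})\big)}{\ln(1/\phi_N)}\right)\ \ge\ e^{\Gamma D_\epsilon}.\tag{6}$$

*Conversely, some system with global public opinion on a symmetric tree alternates unanimously and has*

$$n\le\frac{5(N+1)^2}{\phi_0^{N+1}(1-\phi_N)}\Big(\frac4\epsilon\Big)^{\Gamma}.\tag{7}$$

*In particular, for fixed levels, $n_{\rm glo}=\epsilon^{-\Gamma+o(1)}$ as $\epsilon\to0$.*

Conformity to a published poll therefore permits abrupt reversals, but only in very large populations. In the example, each new position prevails because a much larger group listens to its advocate, through a longer chain of intermediaries.

### 3.3 Local Public Opinion

**Theorem 3 (Linear Cost).** *For any row-stochastic $M$, every alternating system has $n\ge1+2HD_\epsilon$. Conversely, some system with local $M$ on a symmetric path alternates unanimously and has*

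$$n\le2H\ln(2/\epsilon)+N+3.$$

*In particular, for fixed levels, $n_{\rm loc}=(2+o(1))H\ln(1/\epsilon)$ as $\epsilon\to0$.*

For instance, suppose that public opinion is to rise from $0.1$ to $0.9$ as resilience rises from $0.50$ to $0.55$. With suitable local weights, 33 individuals suffice. With the global average, (6) requires more than $10^8$. With $M=W$ it is impossible.

The examples in Theorems 2 and 3 use weights and stubbornness levels of widely different sizes. The next theorem shows that, in the local case, none of this is needed for the optimal order.

**Theorem 4 (Equal-Neighbour Paths).** *For each $\delta\in(0,1/2)$ there is a constant $C$ with the following property. For any levels in $[\delta,1-\delta]$ and any $\epsilon\in(0,1/2)$, there is a symmetric path with $n\le CH\ln(1/\epsilon)$ individuals and edge weights in $[1/2500,1/4]$, divided into consecutive blocks $0,\dots,N$, that behaves as follows.*

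*Use the equal-neighbour $M$ and a common susceptibility $\lambda$ with $0<1-\lambda\le\epsilon/(Cn^2)$. Give the members of block $j$ an arbitrary common initial opinion $v_j\in[0,1]$. Then, whenever $j\le l$ and $\phi\in[\phi_j,\phi_l]$, every final private and expressed opinion is within $\epsilon$ of the convex hull of $v_j,\dots,v_l$.*

*In particular, $1+2HD_\epsilon\le n_{\rm eq}\le CH\ln(1/\epsilon)$.*

Without conformity, symmetric influence and a common susceptibility preserve the average opinion. With conformity, the level of pressure selects a block, and the whole population privately adopts that block's view.

**Corollary 1 (Arbitrary Response Curves).** *Let $g:[\delta,1-\delta]\to[0,1]$ be continuous and let $\epsilon>0$. There is an equal-neighbour system on a symmetric path, with a common susceptibility, in which every final opinion is within $\epsilon$ of $g(\phi)$ for all $\phi\in[\delta,1-\delta]$.*

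Thus the sign rule of [3, Corollary 3] has no counterpart for the final opinions when all resiliences move together.

### 3.4 The Number and Width of Reversals

**Corollary 2.** *Fix $\epsilon\in(0,1/2)$ and $0<a<b<1$, and restrict the levels to $[a,b]$. Over systems with at most $n$ individuals, the following hold as $n\to\infty$, with constants depending on $a,b,\epsilon$.*

| Class of $M$ | Most reversals | Narrowest reversal, $\phi_1-\phi_0$ |
|---|---|---|
| Influence-weighted | $O(1)$ | $\Omega(1)$, if any exists |
| Global | $\Theta(\sqrt{\log n})$ | $\Theta(1/\log n)$ |
| Equal-neighbour, or local | $\Theta(\sqrt n)$ | $\Theta(1/n)$ |

**Remark 1.** Abrupt reversals require some individual to be only weakly stubborn. Differentiating (3) gives

$$\big(I-\phi(I-B)A-(1-\phi)M\big)x'=y-Mx.$$

Since $b_i\ge1-\lambda_i$, it follows that $|f'(\phi)|\le1/\big(\phi(1-\max_i\lambda_i)\big)$ for every $M$.

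## 4 Application to Paths with Random Weights

The weights in Theorem 4 are designed, and one may ask whether reversals require such design. Consider a symmetric path whose edge weights are independent and uniform on $[1/8,1/4]$. Use the equal-neighbour $M$ and a common susceptibility $\lambda$. Let the first $\lfloor n/2\rfloor$ individuals start at $0$, and the others at $1$.

**Theorem 5 (Random Weights).** *As $\lambda\to1$, all final opinions tend to a common value $\alpha_n(\phi)$. For any fixed levels and any $\epsilon\in(0,1/2)$, the probability that the curve $\alpha_n$ alternates converges, as $n\to\infty$, to a positive limit that does not depend on $\epsilon$.*

In a long random path of weakly stubborn individuals, every finite pattern of almost complete reversals thus has a probability bounded away from zero. The bound depends on the levels, but it is positive however close they are.

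## 5 Conclusions

The three notions of public opinion in the EPO model share a convergence theory but respond differently to a common change in pressure. For a fixed margin and a fixed interior interval of resilience, the largest number of reversals is $O(1)$, $\Theta(\sqrt{\log n})$ or $\Theta(\sqrt n)$, according to the notion used. The choice therefore matters whenever the model is used to study sudden changes of opinion.

We have not determined the leading constant for equal-neighbour weights, and the constant in Theorem 4 is large. The typical number of reversals in random networks also remains open.

## Appendix A Preliminaries

### A.1 Standard Results

**(F1) Forest formula** [13, Ch. 6, §3]. Consider a finite weighted digraph with two roots, labelled $0$ and $1$, in which every other node can reach a root. Let $x$ equal the label at each root, and the weighted average over outgoing arcs at every other node. A *forest* selects one outgoing arc from each non-root node without forming a cycle, and its weight is the product of its arc weights. Then $x_i$ is the total weight of the forests in which $i$ leads to root $1$, divided by the total weight of all forests.

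**(F2) Information inequalities** [14]. The Kullback–Leibler divergence between two laws does not increase when both are mapped through the same function. A random variable on $\{0,1,\dots\}$ with mean $\mu$ has entropy at most that of the geometric law with that mean, and hence at most $\ln(e(1+\mu))$.

**(F3) Invariance principle** (a case of [15, Ch. 7, Theorem 1.4]). Let $X_k$ be bounded, stationary, ergodic martingale differences in $\mathbb R^d$. Their interpolated partial sums, with time scaled by $n$ and space by $\sqrt n$, converge in law in $C([0,1],\mathbb R^d)$ to a Brownian motion with covariance $\mathbb E X_1X_1^\top$.

### A.2 Supporting Lemmas

**Lemma 1.** *Let $c_{k\sigma}\ge0$, for $k\ge0$ and $\sigma\in\{0,1\}$, be such that $Z(s)=\sum c_{k\sigma}e^{ks}$ is positive and finite on an open interval. Let $\mathbb P_s(k,\sigma)=c_{k\sigma}e^{ks}/Z(s)$, and let $\mu(s)$ be the mean of $k$. Suppose that $s<s'$ lie in the interval, and that the event $\sigma=1$ has probability at most $\epsilon$ under one of $\mathbb P_s,\mathbb P_{s'}$ and at least $1-\epsilon$ under the other. Then*

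$$\ln\frac{Z(s')}{Z(s)}-(s'-s)\mu(s)\ge D_\epsilon,\qquad (s'-s)\mu(s')-\ln\frac{Z(s')}{Z(s)}\ge D_\epsilon.\tag{8}$$

**Lemma 2.** *Fix $W,M,u,\phi$, and let $b_i=\tau\omega_i+o(\tau)$ with all $\omega_i>0$. As $\tau\to0$, every $x_i$ and $y_i$ tends to*

$$\alpha=\frac{\sum_i\pi_i\omega_iu_i}{\sum_i\pi_i\omega_i}.\tag{9}$$

**Lemma 3.** *Let $s_0<\dots<s_N$ and $\eta\in(0,1)$. Set $k_0=0$, $g_0=1$ and*

$$k_j-k_{j-1}=\Big\lceil\frac{2\ln(1/\eta)}{s_j-s_{j-1}}\Big\rceil,\qquad g_j=g_{j-1}e^{-(k_j-k_{j-1})(s_{j-1}+s_j)/2}.$$

*Then $g_le^{k_ls_j}\le\eta^{|l-j|}g_je^{k_js_j}$ for all $j,l$. In particular, at $s_j$ the terms with $l-j$ odd sum to at most $2\eta/(1-\eta^2)$ times the $j$th term.*

**Lemma 4.** *Consider a symmetric path on the nodes $0,\dots,n-1$, with $w_i=w_{i,i+1}$ and the equal-neighbour $M$. Put*

$$z=\frac{3\phi}{2+\phi},\qquad\beta_i=\frac{w_i-w_{i-1}}{w_i+w_{i-1}},\qquad J_i=\pi_ip_{i,i+1}=\pi_{i+1}p_{i+1,i}.$$

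*Then $\frac{1-\phi}3\pi_k\le J_i\le\pi_k$ for $k\in\{i,i+1\}$, and for $1\le i\le n-2$,*

$$\frac{w_i}{w_{i-1}}=\frac{1+\beta_i}{1-\beta_i},\qquad\frac{J_i}{J_{i-1}}=\frac{1+z\beta_i}{1-z\beta_i}.\tag{10}$$

**Lemma 5.** *For each $\xi\in[0,1]$, the polynomial*

$$Q_\xi(z)=\Big(1-\frac{z^2}4\Big)\Big(1-\frac{z^2}9\Big)+\frac{z(1-z^2)(z^2-\xi^2)}{500}$$

*equals $\prod_{l=1}^5(1+\beta_lz)$ for real $\beta_l$ with $|\beta_l|<2/3$. Moreover, $Q_\xi(1)=Q_\xi(-1)$. For $0<z<1$, the number $\ln\big(Q_\xi(z)/Q_\xi(-z)\big)$ has the sign of $z-\xi$, and its modulus is at least $z^2(1-z^2)|z-\xi|/250$.*

## Appendix B Proofs

### B.1 Proofs of Lemmas 1–5

*Lemma 1.* The left sides of (8) are $\mathrm{KL}(\mathbb P_s\|\mathbb P_{s'})$ and $\mathrm{KL}(\mathbb P_{s'}\|\mathbb P_s)$. By (F2), each is at least the corresponding divergence between the laws of $\sigma$. The divergence between two Bernoulli laws increases when either parameter moves away from the other, and it equals $D_\epsilon$ for the parameters $\epsilon$ and $1-\epsilon$. ∎

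*Lemma 2.* By (4), any limit point of $x\in[0,1]^n$ satisfies $Px=x$, and so equals $\alpha\mathbf 1$ for some $\alpha$. Multiplying (4) by $\pi^\top/\tau$ and passing to the limit gives $\sum_i\pi_i\omega_i(u_i-\alpha)=0$, which is (9). By (3), $y$ has the same limit. ∎

*Lemma 3.* At $s$, the ratio of term $l$ to term $l-1$ is $\exp\big((k_l-k_{l-1})(s-\frac{s_{l-1}+s_l}2)\big)$. This is at least $1/\eta$ for $s\ge s_l$, and at most $\eta$ for $s\le s_{l-1}$. Multiplying these ratios gives the first claim, and summing over odd distances gives the second. ∎

*Lemma 4.* The two expressions for $J_i$ agree because $P$ is a birth–death chain. Each transition to an adjacent node has probability between $(1-\phi)/3$ and $1$. At an interior node,

$$p_{i,i\pm1}=\phi\,\frac{1\pm\beta_i}2+\frac{1-\phi}3=\frac{2+\phi}6(1\pm z\beta_i).$$

Now use $J_i/J_{i-1}=p_{i,i+1}/p_{i,i-1}$. The formula for $w_i/w_{i-1}$ restates the definition of $\beta_i$. ∎

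*Lemma 5.* Write $Q_\xi=E+O$, with $E$ even and $O$ odd. We have $|O|\le1/500$ for $|z|\le1$, and $|O|\le|z|^3(z^2-1)/500$ for $|z|\ge1$. Hence:

- on $[-3/2,3/2]$, $E\ge21/64$ and $|O|<1/100$;
- at $\pm5/2$, $E=-11/64<-0.17$ and $|O|<0.165$;
- at $\pm5$, $E=28/3$ and $|O|\le6$.

The sign changes give four real roots, so the fifth is also real, and no root lies in $[-3/2,3/2]$. Since $Q_\xi(0)=1$, the factorisation follows. Also $O(1)=0$, so $Q_\xi(1)=Q_\xi(-1)$. For $0<z<1$ the logarithm equals $2\operatorname{artanh}(O/E)$ with $0<E\le1$. It therefore has the sign of $O$ and modulus at least $2|O|$. Finally, $|z^2-\xi^2|\ge z|z-\xi|$. ∎

### B.2 Proof of Theorem 1

Put $q=1-\phi$. When $M=W$ we have $(Mx)_i=w_{ii}x_i+(1-w_{ii})(Ax)_i$, so (3) becomes

$$x_i=\rho_iu_i+(1-\rho_i)(Ax)_i,\qquad\rho_i=\frac{b_i(1-q)}{1-qw_{ii}}\in(0,1).$$

Both

$$\frac{\rho_i}\phi=\frac{b_i}{1-qw_{ii}}\qquad\text{and}\qquad1-\rho_i=1-b_i+\frac{b_i(1-w_{ii})q}{1-qw_{ii}}$$

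are power series in $q$ with nonnegative coefficients. With $R=\operatorname{diag}(\rho_i)$, the convergent expansion $x=\sum_{m\ge0}((I-R)A)^mRu$ shows that $f/\phi=\sum_kv_kq^k$ with $v_k\ge0$. Replacing $u$ by $\mathbf 1-u$ shows that $(1-f)/\phi$ also has nonnegative coefficients. The two series add up to $1/(1-q)$, so $v_k\le1$.

Now let $\phi'>\phi$ and write $1-\phi'=q^\nu$, where $\nu>1$. Define $v(s)=v_k$ on $(q^{k+1},q^k]$. Then $f(\phi)=\int_0^1v(s)\,ds$. Since $0\le v\le1$ and $s^{\nu-1}$ is increasing,

$$f(\phi')=\int_0^1v(s)\,\nu s^{\nu-1}ds\ \ge\ \int_0^{f(\phi)}\nu s^{\nu-1}ds=f(\phi)^\nu.$$

The same inequality holds for $1-f$. A reversal in either direction therefore requires $\epsilon\ge(1-\epsilon)^\nu$, which is (5). ∎

### B.3 Proof of Theorem 2

Put $s_j=\ln\phi_j<0$.

*Lower bound.* Let $T=(I-B)A$. With the global $M$, (3) gives

$$(I-\phi T)(x-f\mathbf 1)=\phi B(u-f\mathbf 1).$$

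Multiply by $\mathbf 1^\top(I-\phi T)^{-1}$ and use $\mathbf 1^\top(x-f\mathbf 1)=0$. In the notation of Lemma 1, this yields $f(\phi)=\mathbb P_{\ln\phi}(\sigma=1)$, where

$$c_{k1}=\mathbf 1^\top T^kBu,\qquad c_{k0}=\mathbf 1^\top T^kB(\mathbf 1-u).$$

Every entry of $\mathbf 1^\top T^k$ is at most $n$, so

$$c_{k\sigma}\le n\,c_{0\sigma}.\tag{11}$$

In particular, $Z(s)$ is finite for $s<0$.

Let $\Psi(s)=\ln Z(s)-s\mu(s)$. Apply (8) to $s_{j-1}<s_j$, multiply the first inequality by $|s_{j-1}|$ and the second by $|s_j|$, and add. The result is

$$(s_j-s_{j-1})\big(\Psi(s_j)-\Psi(s_{j-1})\big)\ge(|s_{j-1}|+|s_j|)D_\epsilon.$$

Dividing by $s_j-s_{j-1}$, summing over $j$ and using $\Psi(s_0)\ge\ln Z(s_0)$, we obtain

$$\Psi(s_N)\ge\ln Z(s_0)+GD_\epsilon.\tag{12}$$

On the other hand, $\Psi(s_N)=\mathbb E_{s_N}\ln c_{k\sigma}+\mathrm{Ent}$, where $\mathrm{Ent}$ is the entropy of $\mathbb P_{s_N}$. We have $c_{00}\le Z(s_0)$ and $c_{01}\le f(\phi_0)Z(s_0)\le\epsilon Z(s_0)$. By (11),

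$$\Psi(s_N)\le\ln n+\ln Z(s_0)-f(\phi_N)\ln(1/\epsilon)+\mathrm{Ent}.$$

If $N$ is odd, then $f(\phi_N)\ln(1/\epsilon)\ge(1-\epsilon)\ln(1/\epsilon)\ge D_\epsilon$. For either parity, (12) and (F2) now give

$$\Gamma D_\epsilon\le\ln n+\mathrm{Ent}\le\ln\big(2e\,n(1+\mu(s_N))\big).$$

By (11), the value $k$ has probability at most $n\phi_N^k$ under $\mathbb P_{s_N}$. Jensen's inequality then gives

$$\phi_N^{-\mu(s_N)/2}\le\mathbb E_{s_N}\phi_N^{-k/2}\le\frac n{1-\sqrt{\phi_N}}.$$

Substituting this bound on $\mu(s_N)$ proves (6).

*Construction.* Apply Lemma 3 with $\eta=\epsilon/4$, and put

$$K=\frac{N+1}{\phi_0(1-\phi_N)},\qquad\gamma_j=\eta^{\,j\bmod2},\qquad L_j=\lceil Kg_j/\gamma_j\rceil.$$

Take a root with a single child $o$. For each $j=0,\dots,N$, attach to $o$ a chain of $k_j+1$ nodes. Call its first node $i_j$, and attach $L_j$ leaves to its last node. For small $\zeta>0$, give the edge between a node of depth $d$ and its parent the weight $\zeta^d/n$. Set $u_{i_j}=j\bmod2$ and $\omega_{i_j}=\gamma_j$. At all other nodes, set $u_i=0$ and $\omega_i=\zeta$.

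As $\zeta\to0$, $A$ tends to the matrix that sends each non-root node to its parent, and the root to $o$. We have $\pi^\top=\frac{1-\phi}n\sum_k\phi^k\mathbf 1^\top A^k$. Thus only the nodes $i_l$ contribute to the limit of (9), with weights proportional to

$$\gamma_l\Big(L_l\phi^{k_l+1}+\sum_{k=0}^{k_l}\phi^k\Big)=Kg_l\phi^{k_l+1}+\gamma_lr_l,\qquad0\le r_l\le\frac1{1-\phi}.$$

Take $\phi=\phi_j$ and let $U=Kg_j\phi_j^{k_j+1}$. Lemma 3 with $l=0$ gives $U\ge\eta^{-j}(N+1)/(1-\phi_N)$. The remainders $\gamma_lr_l$ with $l-j$ odd therefore sum to at most $\eta U$: for even $j$ this holds because $\gamma_l=\eta$, and for odd $j$ because $j\ge1$. By Lemma 3, the total weight of the wrong parity is at most

$$\Big(\frac{2\eta}{1-\eta^2}+\eta\Big)U<\epsilon U.$$

For small $\zeta$, the value (9) thus satisfies all the alternation inequalities strictly. Fix such a $\zeta$ and take $b_i=\tau\omega_i$ with $\tau$ small. Lemma 2 gives unanimous alternation.

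It remains to count the nodes. Lemma 3's definitions give $g_j/g_{j-1}\ge1/\eta$ and $\ln g_N\le G\ln(1/\eta)+N|s_0|$. Hence

$$g_j/\gamma_j\le g_N/\gamma_N\le Y:=\phi_0^{-N}\eta^{-\Gamma}.$$

Also $k_j\le(\ln g_j)/|s_N|\le g_j/(1-\phi_N)\le KY$. Therefore $n=2+\sum_j(L_j+k_j+1)\le5(N+1)KY$, which is (7). ∎

### B.4 Proof of Theorem 3

*Lower bound.* Put $r=\phi/(1-\phi)=e^\theta$. Then (3) reads

$$(r+1)x=r(I-B)Ax+rBu+Mx.$$

This is the setting of (F1). The arc $i\to j$, for $j\ne i$, has weight $r(1-b_i)a_{ij}+m_{ij}$. The arcs from $i$ to two added roots, labelled $1$ and $0$, have weights $rb_iu_i$ and $rb_i(1-u_i)$.

A forest has $n$ arcs, at least one of which enters a root. Its weight is therefore a nonnegative combination of $r,r^2,\dots,r^n$. Averaging (F1) over $i$ gives $f=\mathbb P_\theta(\sigma=1)$ for a family as in Lemma 1, supported on $1\le k\le n$. Adding the two inequalities in (8) gives

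$$\mu(\theta_j)-\mu(\theta_{j-1})\ge\frac{2D_\epsilon}{\theta_j-\theta_{j-1}}.$$

Since $1\le\mu\le n$, summation yields $n-1\ge2HD_\epsilon$.

*Construction.* Apply Lemma 3 with $s_j=\theta_j$ and $\eta=\epsilon/2$. Take a path on the nodes $0,\dots,n-1$, where

$$n=k_N+3\le2H\ln(2/\epsilon)+N+3.$$

For small $\zeta>0$, let $w_{i,i+1}=w_{i+1,i}=\zeta^{n-i}$. At interior nodes let $m_{i,i-1}=1-2\zeta$ and $m_{ii}=m_{i,i+1}=\zeta$. At each end, let $M$ put $\zeta$ on the self-loop and $1-\zeta$ on the adjacent node. Set $\omega_{k_j+1}=g_j$ and $u_{k_j+1}=j\bmod2$, with $\omega_i=\zeta$ and $u_i=0$ elsewhere.

As $\zeta\to0$, $P$ tends to an irreducible chain with $p_{i,i+1}=\phi$ and $p_{i,i-1}=1-\phi$ at interior nodes. On these nodes its stationary distribution is proportional to $e^{i\theta}$. Hence (9) tends to

$$\frac{\sum_{l\text{ odd}}g_le^{k_l\theta}}{\sum_lg_le^{k_l\theta}}.$$

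By Lemma 3, the share of the wrong parity at $\theta_j$ is at most $2\eta/(1+2\eta-\eta^2)<\epsilon$. Choose $\zeta$ small, and then $\tau$ small in Lemma 2. ∎

### B.5 Proof of Theorem 4

We use the notation of Lemma 4. All constants depend only on $\delta$, and $\phi\in[\delta,1-\delta]$.

*Step 1: cells.* A *cell of type $\xi$* consists of five consecutive interior nodes whose $\beta_i$ are the five numbers of Lemma 5. We build the path from cells and two end nodes, so that cell $\ell$ occupies the nodes $5\ell-4,\dots,5\ell$. Set $w_0=1/100$ and define the other weights by (10).

Since $Q_\xi(1)=Q_\xi(-1)$, the weight returns to $1/100$ after every cell. Adjacent weights differ by a factor of at most $5$, and each edge is within two steps of a cell boundary. All edge weights therefore lie in $[1/2500,1/4]$.

If cell $\ell$ has type $\xi$, then $J_{5\ell}/J_{5\ell-5}=Q_\xi(z)/Q_\xi(-z)$. By Lemma 5 there is $\kappa>0$ such that

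$$\ln\frac{J_{5\ell}}{J_{5\ell-5}}\ \text{ has the sign of }z-\xi\text{ and modulus at least }\kappa|z-\xi|.\tag{13}$$

By Lemma 4 there is also $C_1\ge1$ such that each of $\pi_k$ and $J_k$ is within a factor $C_1$ of $J_{5\lfloor k/5\rfloor}$.

*Step 2: the path.* Let $z_j$ be the value of $z$ at $\phi_j$, and put

$$\Delta_j=z_j-z_{j-1},\qquad\eta=\frac{\epsilon}{50000\,C_1},\qquad d_j=\Big\lceil\frac{2\ln(1/\eta)}{\kappa\Delta_j}\Big\rceil.$$

For $j=1,\dots,N$, *segment $j$* consists of $2d_j$ cells of type $(z_{j-1}+z_j)/2$. Place the segments in order. Cutting each segment in the middle divides the path into blocks $0,\dots,N$. On $[\delta,1-\delta]$, $\Delta_j$ is at least a constant times $\theta_j-\theta_{j-1}$, and $\Delta_j\le1$. Hence $n=2+10\sum_jd_j\le CH\ln(1/\epsilon)$.

*Step 3: location of the stationary mass.* Suppose $z\le z_{j-1}$, and let $\ell_0$ be the number of cells before segment $j$. By (13), each cell after the first $\ell_0$ multiplies $J$ by at most $e^{-\kappa\Delta_j/2}$. So $J_{5(\ell+d_j)}\le\eta J_{5\ell}$ for every $\ell\ge\ell_0$ for which the left side is defined. It follows that

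$$\pi(\text{blocks }j,\dots,N)\le5C_1\sum_{\ell\ge\ell_0+d_j}J_{5\ell}\le5C_1\eta\sum_\ell J_{5\ell}\le5C_1\eta.$$

If instead $z\ge z_j$, the same argument applied towards the left gives $\pi(\text{blocks }0,\dots,j-1)\le5C_1\eta$. For $\phi\in[\phi_j,\phi_l]$, the mass outside blocks $j,\dots,l$ is thus at most $10C_1\eta$.

The bounds on the weights give $1-\lambda\le b_i\le\bar b:=2500(1-\lambda)$. Consequently

$$\bar u=\frac{\sum_i\pi_ib_iu_i}{\sum_i\pi_ib_i}$$

is within $25000\,C_1\eta=\epsilon/2$ of the convex hull of $v_j,\dots,v_l$.

*Step 4: all opinions are close to $\bar u$.* Let $h=(I-P)x$. By (4), $|h_i|\le\bar b$. Since $\pi^\top h=0$, we have $\bar u=\pi^\top BAx/\pi^\top B\mathbf 1$, which is a convex combination of the $x_i$.

Summing $\pi_kh_k=J_k(x_k-x_{k+1})+J_{k-1}(x_k-x_{k-1})$, with the missing term omitted at each end, gives

$$J_i(x_i-x_{i+1})=\sum_{k\le i}\pi_kh_k=-\sum_{k>i}\pi_kh_k.$$

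The cell types are nondecreasing along the path. By (13), the sequence $J_{5\ell}$ is therefore nondecreasing up to some index and nonincreasing afterwards. Hence, on at least one side of edge $i$, every node has $\pi_k\le C_1^2J_i$. Using the sum on that side, $|x_i-x_{i+1}|\le C_1^2n\bar b$.

Every $x_i$ is thus within $C_1^2n^2\bar b$ of $\bar u$. By (3), every $y_i$ is within $(C_1^2n^2+1)\bar b$ of $\bar u$. For $C$ large enough, this is at most $\epsilon/2$, which proves the main assertion.

Taking $v_j=j\bmod2$ and $l=j$ gives unanimous alternation. The lower bound on $n_{\rm eq}$ is that of Theorem 3. ∎

### B.6 Proofs of Corollaries 1 and 2

*Corollary 1.* Assume $\epsilon<1$. Choose levels from $\delta$ to $1-\delta$ such that $g$ varies by at most $\epsilon/2$ on each interval between consecutive levels. Apply Theorem 4 with margin $\epsilon/2$, $v_j=g(\phi_j)$ and $l=j+1$. ∎

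*Corollary 2.* By (5), each influence-weighted reversal multiplies $|\ln(1-\phi)|$ by at least a fixed factor greater than one. This gives the first row.

For levels in $[a,b]$, both $H$ and $\Gamma$ are within constant factors of $S=\sum_j(\phi_j-\phi_{j-1})^{-1}$, and $S\ge N$. Theorems 2–4, together with $n\ge2$, therefore give

$$\ln n_{\rm glo}=\Theta(S),\qquad n_{\rm eq}=\Theta(S),\qquad n_{\rm loc}=\Theta(S),$$

uniformly in the levels. By the Cauchy–Schwarz inequality, $S\ge N^2/(b-a)$, with equality for equally spaced levels from $a$ to $b$. This gives the numbers of reversals. The case $N=1$ gives the widths. ∎

### B.7 Proof of Theorem 5

Lemma 2 applies with $\tau=1-\lambda$ and $\omega_i=1/(1-w_{ii})\in[2,8]$, so $\alpha_n$ exists and is given by (9). As for Sinai's walk [16], we regard $\ln\pi_i$ as a random potential. Here it must be followed at all $N+1$ levels jointly.

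Let $z_j=3\phi_j/(2+\phi_j)$. Define $F(v,v')\in\mathbb R^{N+1}$ and its partial sums by

$$F_j(v,v')=2\operatorname{artanh}\Big(z_j\frac{v'-v}{v'+v}\Big),\qquad V_i=\sum_{k=1}^iF(w_{k-1},w_k),$$

with $V_{n-1}=V_{n-2}$. By Lemma 4, at level $\phi_j$ we have $\ln(\pi_i\omega_i)=\ln J_0+V_{i,j}+O(1)$, uniformly in $i$ and $n$. Therefore

$$\ln\frac{\alpha_n(\phi_j)}{1-\alpha_n(\phi_j)}=\max_{i:\,u_i=1}V_{i,j}-\max_{i:\,u_i=0}V_{i,j}+O(\ln n).\tag{14}$$

Let $\chi(v)=\mathbb E F(w_0,v)$. Since $F$ is antisymmetric, $\mathbb EF(v,w_0)=-\chi(v)$ and $\mathbb E\chi(w_0)=0$. Hence

$$X_k=F(w_{k-1},w_k)-\chi(w_k)+\chi(w_{k-1})$$

are bounded, stationary, ergodic martingale differences, and their partial sums differ from $V_i$ by $O(1)$. By (F3), the rescaled process $V$ converges to a Brownian motion $\mathcal B$ with covariance $\Sigma=\mathbb EX_1X_1^\top$.

We claim that $\Sigma$ is nonsingular. Suppose $c^\top\Sigma c=0$. By continuity, $c^\top F(v,v')=c^\top\chi(v')-c^\top\chi(v)$ on $[1/8,1/4]^2$. The left side equals $\psi(\ln v'-\ln v)$, where

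$$\psi(s)=2\sum_jc_j\operatorname{artanh}\big(z_j\tanh(s/2)\big).$$

Taking the mixed derivative in $\ln v$ and $\ln v'$ shows that $\psi''=0$ near zero. As $\psi$ is real-analytic, bounded and odd on $\mathbb R$, it vanishes identically. Expanding $\operatorname{artanh}$ gives $\sum_jc_jz_j^{2m+1}=0$ for all $m\ge0$. The $z_j$ are distinct and positive, so $c=0$.

After division by $\sqrt n$, the quantities (14) converge jointly in law to

$$Y_j=\max_{[1/2,1]}\mathcal B_j-\max_{[0,1/2]}\mathcal B_j.$$

Subtracting $\mathcal B_j(1/2)$ from both maxima writes $Y_j$ as a difference of independent continuous random variables, so $\Pr(Y_j=0)=0$. The probability of alternation therefore converges to

$$\Pr\big(Y_j<0\text{ for even }j,\ \ Y_j>0\text{ for odd }j\big),$$

which does not depend on $\epsilon$. This event is a nonempty open set of continuous paths starting at zero. A Brownian motion with nonsingular covariance gives positive probability to every such set. ∎
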